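# The complexity of conflict and cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ismail's *cooperative equilibrium system* (CES) solves extensive form games in which players may merge during play. Under perfect information, a recursive algorithm constructs one. This paper determines how far that algorithm can be improved. I consider pure CESs of explicitly given $n$-agent perfect information games without chance moves, in which all coalitions are feasible and costless. If coalitions maximize the sum of their members' payoffs, deciding an agent's CES payoff is PSPACE-complete even when every play has at most two moves. For the same utilities and each fixed depth $d\ge 2$, time $d^n$ times a polynomial suffices, and the base $d$ is optimal under the Strong Exponential Time Hypothesis (SETH). At unrestricted depth, the problem is PSPACE-complete for every polynomial-time coalitional utility rule that respects strict unanimity. Time $\mathrm{Bell}(n)$ times a polynomial then suffices, whereas under SETH $\mathrm{Bell}(n)^{1-\varepsilon}$ times a polynomial does not.

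## 1 Introduction

> If your laptop cannot find it, neither can the market. (Kamal Jain, as quoted by Papadimitriou, 2007.)

Jain's remark asks more of a solution concept than existence. Ismail (2023) introduced the cooperative equilibrium system and proved that every finite cooperative extensive form game has one. For perfect information, his proof is an algorithm. At each node it solves a *parallel game* for every coalition that the mover could form. Each parallel game has parallel games of its own.

Ismail notes that the number of these games grows exponentially and that even verifying a CES is challenging. The only lower bound he gives is that a CES is at least as hard to compute as a subgame perfect Nash equilibrium (SPNE). With perfect information, an SPNE takes linear time. This leaves open whether the recursion is necessary or is merely one way of defining an object that can be found quickly.

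I show that it is necessary, subject to standard complexity assumptions. The table summarizes the results for pure CESs of explicit perfect information trees without chance moves, with all coalitions feasible and costless. Running times omit polynomial factors. The number of agents is $n$, and $\mathrm{Bell}(n)$ is the number of ways to partition them.

| Coalitional utility | Depth | Deciding a payoff | Time that suffices | Time impossible under SETH |
|---|---|---|---|---|
| Sum of members' payoffs | any fixed $d\ge2$ | PSPACE-complete | $d^n$ | $(d-\varepsilon)^n$ |
| Any polynomial-time Paretian rule | unrestricted | PSPACE-complete | $\mathrm{Bell}(n)$ | $\mathrm{Bell}(n)^{1-\varepsilon}$ |

The first row locates the difficulty. A game of depth one is a single-person decision problem. At depth two, the question of which coalitions are credible *at the root* already encodes an arbitrary quantified Boolean formula. The second row shows that a better choice of coalitional utility cannot remove the difficulty. The same games are hard for the sum and the minimum, which Ismail uses in his examples, and for every other rule that follows a strictly unanimous preference.

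## 2 Informal discussion and an example

**The mechanism**: A coalition can be relied upon only if it would not go on to grow into another reliable coalition. This has the same form as the definition of a losing position in a two-person game. I choose payoffs so that a coalition can grow by only one *level* at a time. Successive enlargements then play the role of alternating moves.

### 2.1 An example with three agents

Agent 1 can stay out, call on agent 2, or call on agent 3. An agent who is called either helps or refuses. Coalitions maximize the sum of their members' payoffs.

| Play | Payoffs |
|---|---|
| 1 stays out | $(0,0,3)$ |
| 2 is called and helps | $(9,1,1)$ |
| 2 is called and refuses | $(-18,9,0)$ |
| 3 is called and helps | $(18,2,2)$ |
| 3 is called and refuses | $(-18,0,9)$ |

Acting alone, agents 2 and 3 refuse, so agent 1 stays out. Coalition $\{1,2\}$ could obtain $(9,1,1)$, which both members prefer. In its parallel game, however, it would absorb agent 3, because everyone prefers $(18,2,2)$ to $(9,1,1)$. Every parallel game therefore ends at $(18,2,2)$ with a coalition that contains agent 3. Agent 3 prefers $(0,0,3)$ and vetoes. No coalition forms.

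Now give agent 1 one more action, which ends the game at $(-81,54,54)$. I call such an action a *trap*. Only the grand coalition would choose it, so agent 1 now vetoes the grand coalition. As a result, $\{1,2\}$ no longer grows, and $(9,1,1)$ becomes a credible alternative to staying out. Against that alternative, agents 1 and 3 both gain from merging. The CES outcome becomes $(18,2,2)$.

The trap is never played. Its only effect is to remove one coalition from consideration. A short list of traps can remove exactly the coalitions that encode illegal moves in a formula game.

## 3 Related literature

### 3.1 Complexity of cooperation and commitment

To my knowledge, no complexity bound for the CES beyond Ismail's (2023) observations has been published. The closest result is due to Hall-Andersen and Schwartzbach (2021). They show that explicit perfect information games become PSPACE-hard when an unbounded number of players can commit through smart contracts. Their commitments are unilateral, and their hard trees have growing depth. Here every merger needs unanimous consent, depth two suffices, and the bounds on running time match.

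Gottlob, Greco, and Scarcello (2005) show that the existence of a pure strong Nash equilibrium is $\Sigma_2^p$-complete in succinctly represented games. SPNE itself can be PSPACE-complete when the tree is exponentially larger than the input (e.g., Elkind, 2026). Dickey and Terzoglou (2026) prove PSPACE-completeness for another recursive concept with an explicit input, the tournament equilibrium set.

### 3.2 Origins of the techniques

Recursive credibility goes back to Bernheim, Peleg, and Whinston (1987) and Ray and Vohra (1997). The stable coalitions of Appendix A.3 form the stable set of an acyclic relation, in the sense of von Neumann and Morgenstern (1944). Encoding quantifiers by alternating moves follows Stockmeyer and Meyer (1973) and Schaefer (1978). One of my gadgets contains Rosenthal's (1981) centipede game.

Lower bounds of the form $n^{\Omega(n)}$ were developed by Lokshtanov, Marx, and Saurabh (2018). Fioravantes, Gahlawat, and Melissinos (2025) obtain a bound of this kind for a different coalition formation problem. For fixed depth, I use a theorem of Lampis (2018). My algorithm uses standard dynamic programming over subsets. That method finds an optimal coalition structure in about $3^n$ steps (Yeh, 1986), so the need for Bell-number time is not a general feature of coalition formation.

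## 4 The setup and the solution concept

### 4.1 The setup

**Games:** A game $\Gamma$ consists of a set $N$ of $n$ agents and an explicitly listed finite tree with perfect information and no chance moves. Each non-terminal node has a mover in $N$. Each terminal node $z$ has integer payoffs $(u_i(z))_{i\in N}$. The *depth* is the largest number of moves in a play, and $|\Gamma|$ is the length of the input. All coalitions are feasible, and payoffs do not depend on which coalitions form.

**Utility functions:** Write $z\succ_C z'$ if $u_i(z)>u_i(z')$ for every $i\in C$. A *rule* supplies each game with coalitional utilities $u_C$, where $u_{\{i\}}=u_i$. It is *Paretian* if $z\succ_C z'$ implies $u_C(z)>u_C(z')$. It is *polynomial-time* if $u_C(z)$ is a rational number computable in polynomial time from $\Gamma$, $C$, and $z$. The *utilitarian* rule $u_C=\sum_{i\in C}u_i$ and the *egalitarian* rule $u_C=\min_{i\in C}u_i$ have both properties. All rules below are Paretian.

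**Parallel games:** A *position* $(x,P)$ consists of a node $x$ and a partition $P$ of $N$. The *active* block $A$ is the block containing the mover at $x$. Another block is *eligible* if one of its agents moves at a node below $x$. A coalition is *admissible* if it is the union of $A$ and zero or more eligible blocks. For admissible $C$, the partition $P_C$ merges those blocks into $C$. The position $(x,P_C)$ is the parallel game of $C$.

### 4.2 The CES algorithm

The following is Ismail's algorithm for pure strategies. I record only the outcome and the coalition acting at the current node, because the recursion uses nothing else.

**Definition 1 (Solutions).** The outcome at a terminal node is that node. A *solution* at a non-terminal position $(x,P)$ is a pair $(z,D)$ obtained as follows.

1. **Non-cooperative reference system.** Take a solution at $(x',P)$ for each child $x'$ of $x$. Let $z_0$ maximize $u_A$ among their outcomes. I call $z_0$ a *non-cooperative outcome* at $(x,P)$.
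2. **Reference systems.** For each admissible $C\supsetneq A$, take a solution $(z_C,\bar C)$ at $(x,P_C)$. List these entries in nondecreasing order of $u_A(z_C)$. Among ties, $C$ precedes $C'$ whenever $C\subsetneq C'$.
3. **Individual rationality.** An entry $(z_C,\bar C)$ is *acceptable against* $z$ if $z_C\succ_{\bar C}z$. Start with $(z_0,A)$ as the incumbent and scan the list. Replace the incumbent whenever an entry is acceptable against its outcome. The last incumbent is the solution.

Remaining ties may be broken arbitrarily, and differently in different calls. A *CES outcome* is the outcome of a solution at the root, with all agents as singletons.

**Remark 1.** Ismail requires the consent of a coalition $\bar C\supseteq C$ belonging to the solution of the parallel game. I take this to be the coalition that acts at $x$ in that solution. At depth two there is no other candidate, since coalitions can grow only at the root.

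**Lemma 1.** *Let $(z,D)$ be a solution at $(x,P)$.*

*(a) The coalition $D$ is admissible. The pair $(z,D)$ is also a solution at $(x,P_D)$, and $z$ is a non-cooperative outcome there.*

*(b) Step 3 amounts to repeatedly replacing the incumbent by the first acceptable entry of the whole list. In particular, no entry is acceptable against $z$.*

The proof is in Appendix A.1.

**The computational problem:** An instance of CES-PAYOFF is a game, an agent, and an integer. The question is whether the agent's CES payoff is at least that integer. To make this well defined, take the first best action in step 1, and break ties in step 2 by the size of $C$ and then lexicographically. The lower bounds do not depend on this convention.

SETH (Impagliazzo and Paturi, 2001) states that for every $\varepsilon>0$ there is an $r$ such that $r$-SAT on $\nu$ variables cannot be decided in time $O((2-\varepsilon)^\nu)$.

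## 5 The complexity of cooperative equilibrium systems

### 5.1 Upper bounds

Two changes speed up the algorithm: solving each position only once, and avoiding an explicit list in step 2.

**Theorem 1 (Upper bounds).** *Fix a polynomial-time Paretian rule. Then CES-PAYOFF is in PSPACE. Moreover, a CES outcome of an $n$-agent game of depth $d$ can be computed in time*
$$\min\{d^n,\mathrm{Bell}(n)\}\cdot|\Gamma|^{O(1)}.$$

For the proof, see Appendix A.2.

### 5.2 Utilitarian coalitions

**Theorem 2 (Two moves).** *Under the utilitarian rule, CES-PAYOFF is PSPACE-complete for games of depth two. Hardness holds for games with polynomially bounded payoffs in which all pure CESs have the same payoff vector.*

The proof, in Appendix A.4, also settles the difficulty of verification.

**Corollary 1.** *For utilitarian games of depth two, it is PSPACE-hard to decide whether any coalition forms at the root. Unless NP = PSPACE, CES outcomes of these games have no polynomial-length certificates that can be checked in polynomial time.*

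The next result shows that each additional move raises the base of the running time by exactly one.

**Theorem 3 (Fixed depth).** *Assume SETH, and fix $d\ge2$ and $0<\varepsilon<1$. No algorithm finds a CES outcome of every utilitarian game of depth $d$ in time $(d-\varepsilon)^n|\Gamma|^{O(1)}$.*

The proof is in Appendix A.5.

### 5.3 Arbitrary Paretian coalitions

Traps rely on adding up payoffs. A different construction uses only unanimous preferences and vetoes.

**Theorem 4 (Every Paretian rule).** *Fix any Paretian rule. Consider games of unrestricted depth with individual payoffs in $\{0,\dots,5\}$.*

*(i) CES-PAYOFF is PSPACE-hard.*

*(ii) Under SETH, for no $\varepsilon>0$ can a CES outcome be found in time $n^{(1-\varepsilon)n}|\Gamma|^{O(1)}$.*

*In the games constructed, the CES payoff vector depends neither on the rule nor on tie-breaking.*

The proof is in Appendix A.6. Since $\mathrm{Bell}(n)\le n^n$, part (ii) also excludes time $\mathrm{Bell}(n)^{1-\varepsilon}|\Gamma|^{O(1)}$.

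## 6 Conclusions

A CES always exists, but predicting its outcome is PSPACE-hard already in utilitarian games with two moves. Under SETH, the implementation of Ismail's algorithm in Theorem 1 has the best possible base at each fixed depth for utilitarian coalitions. At unrestricted depth, it has the best possible exponent for every polynomial-time Paretian rule.

Two questions remain. The first is the complexity of egalitarian games of bounded depth, to which Theorems 2 and 3 do not apply. The second is whether imperfect information takes the problem beyond PSPACE.

## References

Bernheim, B. D., B. Peleg, and M. D. Whinston (1987). Coalition-proof Nash equilibria I. Concepts. *Journal of Economic Theory* 42.

Dickey, E. and A. Terzoglou (2026). The tournament equilibrium set is PSPACE-complete, even under hereditary uniqueness. arXiv:2611.17312.

Elkind, E. (2026). Subgame-perfect Nash equilibria of plurality voting with abstention: a PSPACE-completeness result for restricted ballots. arXiv:2609.24292.

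Fioravantes, F., H. Gahlawat, and N. Melissinos (2025). Exact algorithms and lower bounds for forming coalitions of constrained maximum size. arXiv:2505.22384.

Gottlob, G., G. Greco, and F. Scarcello (2005). Pure Nash equilibria: hard and easy games. *Journal of Artificial Intelligence Research* 24.

Hall-Andersen, M. and N. I. Schwartzbach (2021). Game theory on the blockchain: a model for games with smart contracts. arXiv:2107.04393.

Impagliazzo, R. and R. Paturi (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62.

Ismail, M. S. (2023). The strategy of conflict and cooperation. arXiv:1808.06750, revision of 24 September 2023.

Lampis, M. (2018). Finer tight bounds for coloring on clique-width. arXiv:1804.07975.

Lokshtanov, D., D. Marx, and S. Saurabh (2018). Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47.

Papadimitriou, C. H. (2007). The complexity of finding Nash equilibria. In *Algorithmic Game Theory*. Cambridge University Press.

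Ray, D. and R. Vohra (1997). Equilibrium binding agreements. *Journal of Economic Theory* 73.

Rosenthal, R. W. (1981). Games of perfect information, predatory pricing and the chain-store paradox. *Journal of Economic Theory* 25.

Schaefer, T. J. (1978). On the complexity of some two-person perfect-information games. *Journal of Computer and System Sciences* 16.

Stockmeyer, L. J. and A. R. Meyer (1973). Word problems requiring exponential time. In *Proceedings of STOC*.

von Neumann, J. and O. Morgenstern (1944). *Theory of Games and Economic Behavior*. Princeton University Press.

Yeh, D. Y. (1986). A dynamic programming approach to the complete set partitioning problem. *BIT* 26.

## Appendix A: Proofs

I identify a terminal node with its payoff vector when this causes no confusion.

### A.1 Proof of Lemma 1

(a) Use induction on the number of blocks. If the first incumbent survives, then $D=A$ and $P_D=P$. Otherwise $(z,D)$ is a solution at some $(x,P_C)$, which has fewer blocks. A coalition $D$ admissible there is admissible at $(x,P)$, and $(P_C)_D=P_D$.

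(b) Every $\bar C$ contains $A$. By the Paretian property, an acceptable entry therefore has a strictly higher value of $u_A$ than the incumbent. If the incumbent came from the list, all acceptable entries lie after it, so the scan has not passed any of them. ∎

### A.2 Proof of Theorem 1

Use the fixed tie-breaking convention, so that each position has one solution. Order coalitions by size and then lexicographically.

**Space.** Implement step 3 as in Lemma 1(b). To find the first acceptable entry, run through all admissible coalitions, recompute their solutions, and keep the earliest acceptable entry found. Each call needs polynomial space. A recursive call either descends the tree or reduces the number of blocks, so the recursion has depth at most $d+n$.

**Number of positions.** A merger can occur only at a node that is followed by another move. Hence, at any position $(x,P)$ reached by the recursion, each non-singleton block contains the mover at one of the first $d-1$ nodes on the path to $x$, with $x$ included. Label the members of that block by the index of the first such node, and label singletons by $0$. The labels determine $P$. Thus at most $\min\{d^n,\mathrm{Bell}(n)\}$ partitions occur at each node.

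**Time per position.** With each position, store its solution and a table $F$. For terminal nodes $z,z'$, let $F(z,z')$ be the first admissible $C\supsetneq A$ such that $z_C=z'$ and $z'\succ_{\bar C}z$, if one exists.

Every admissible $C\supsetneq A$ contains $A\cup B$ for some eligible block $B$. It either equals $A\cup B$ or is a strictly larger admissible coalition at $(x,P_{A\cup B})$. So $F(z,z')$ is the first among at most $2n$ candidates, which are read from the stored solutions and tables of the positions $(x,P_{A\cup B})$.

The first entry acceptable against $z$ is found by minimizing the pair $(u_A(z'),F(z,z'))$ lexicographically over those $z'$ for which $F(z,z')$ exists. Each replacement raises $u_A$, so there are fewer replacements than terminal nodes. Each position therefore takes polynomial time. ∎

### A.3 Ladders

Theorems 2 and 3 share one construction. Throughout Appendices A.3–A.5 the rule is utilitarian. For a vector $w\in\mathbb Z^N$, write $w(C)=\sum_{i\in C}w_i$.

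**Rungs:** Fix an agent $a$ and *ranks* $\rho:N\to\{0,\dots,q\}$ with $\rho(a)=0$. The *level* $\mathrm{lev}(C)$ of a coalition is the highest rank among its members. Put $L=n(q+1)$ and $M=L(q+1)$. For $0\le t\le q$, the payoff vector $\ell_t$ gives $Lt$ to $a$ and gives each other agent $i$
$$
\begin{cases} t & \text{if }\rho(i)\le t+1,\\ q+1&\text{otherwise.}\end{cases}
$$
Consequently,
$$0\le \ell_t(B)<L\ \text{ if }a\notin B,\qquad Lt\le\ell_t(C)<L(t+1)\le M\ \text{ if }a\in C.\tag{1}$$

**Traps:** A *test vector for* $v$ is an integer vector that is odd at $v$ and even elsewhere. Its sum over a coalition containing $v$ is never zero. For disjoint $S,S'\subseteq N\setminus\{v\}$, let $\chi[v;S,S']$ equal $2$ on $S$, $-2$ on $S'$, $1-2|S|$ at $v$, and $0$ elsewhere. Its sum over $B\ni v$ is positive exactly when $S\subseteq B$ and $B\cap S'=\emptyset$.

A *trap* is a test vector $w$ for $a$ with $w_a<0$. A trap may have a *gate*, which is an agent $v\ne a$ together with a test vector $\delta$ for $v$. In that case I require $w(C)<0$ whenever $a,v\in C$.

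Let $Q$ be a partition in which $C$ is the block of $a$. It *springs* the trap if $w(C)>0$ and, when there is a gate, $\delta(B)>0$ for the block $B$ of $v$. It is *safe* if it springs no trap.

**The tree:** A *ladder* is a node $x$, at which $a$ moves, with the following children.

1. A terminal node $\ell_0$.
2. For each $i\ne a$, a node where $i$ chooses between $\ell_{\rho(i)}$ and a *decoy*. The decoy pays $L$ to $i$, $-2L$ to $a$, and $0$ to the others.
3. For each trap $w$ without a gate, a terminal node $Mw$.
4. For each trap $w$ with gate $(v,\delta)$, a node where $v$ chooses between $Mw$ and a decoy. The decoy pays $Mw_i-\delta_i$ to each $i\ne a$, and $-1-\sum_{i\ne a}|Mw_i-\delta_i|$ to $a$.

The ladder has depth two. Every block other than that of $a$ is eligible at $x$, and no merger is possible below $x$.

**Lemma 2.** *Let $C$ be the block of $a$ in $Q$. If $Q$ is safe, every non-cooperative outcome at $(x,Q)$ is $\ell_{\mathrm{lev}(C)}$. Otherwise every non-cooperative outcome gives $a$ a negative payoff.*

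*Proof.* Every decoy has negative value to $C$. By (1), a child of type 2 yields $\ell_{\rho(i)}$ if $i\in C$, and the decoy otherwise. At a child of type 4 with $v\in C$, both options have negative value to $C$. If $v\notin C$, the block $B$ of $v$ chooses $Mw$ exactly when $\delta(B)>0$.

So $C$ faces three kinds of outcomes:

- sprung traps, each worth at least $M$;
- the rungs $\ell_{\rho(i)}$ for $i\in C$, each worth an amount in $[0,M)$;
- outcomes of negative value.

It chooses a sprung trap if there is one. Otherwise, by (1), it chooses the highest available rung. ∎

Now fix a partition $P$. Call an admissible coalition $C$ at $(x,P)$ *safe* if $P_C$ is safe. Working down from larger coalitions, call a safe $C$ *stable* if no stable $D\supsetneq C$ has level $\mathrm{lev}(C)+1$.

**Lemma 3.** *Let $C$ be safe. Let $s$ be the least integer $s\ge\mathrm{lev}(C)$ such that no stable $D\supsetneq C$ has level $s+1$. Every solution at $(x,P_C)$ has outcome $\ell_s$. Its coalition is $C$ if and only if $C$ is stable.*

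*Proof.* Use downward induction on $C$. By Lemma 2, the first incumbent is $\ell_{\mathrm{lev}(C)}$.

Consider an entry $(z,D)$ of the list. By Lemma 1(a), it is a solution at $(x,P_D)$, and $z$ is a non-cooperative outcome there. If $D$ is unsafe, $z$ is negative for $a$, so the entry is not acceptable against any rung. If $D$ is safe, then $z=\ell_{\mathrm{lev}(D)}$, and $D$ is stable by the induction hypothesis. Conversely, by the same hypothesis, each stable $D\supsetneq C$ contributes the entry $(\ell_{\mathrm{lev}(D)},D)$.

Such an entry is acceptable against $\ell_t$ exactly when $\mathrm{lev}(D)=t+1$:

- If $\mathrm{lev}(D)\le t$, agent $a$ does not gain.
- If $\mathrm{lev}(D)\ge t+2$, a member of highest rank falls from $q+1$ to $\mathrm{lev}(D)$.
- If $\mathrm{lev}(D)=t+1$, agent $a$ gains $L$ and every other member gains $1$.

By Lemma 1(b), the incumbent climbs one rung at a time and stops at $\ell_s$. It is never replaced exactly when $C$ is stable. ∎

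### A.4 Proof of Theorem 2 and Corollary 1

Membership in PSPACE follows from Theorem 1. For hardness, take a formula
$$\Phi=\exists p_1\forall p_2\cdots\exists p_m\,\varphi,$$
where $m$ is odd and $\varphi$ is in conjunctive normal form. Deciding whether $\Phi$ is true is PSPACE-complete (Stockmeyer and Meyer, 1973; dummy variables give this prefix).

The agents are $a$ and the $2m$ literals. The literals $p_t$ and $\neg p_t$ have rank $t$, and $q=m$. The game is a ladder with the following traps, none of which has a gate:

- $\chi[a;\{p_t,\neg p_t\},\emptyset]$ for each $t$;
- $\chi[a;\{\xi\},\{p_{t-1},\neg p_{t-1}\}]$ for each literal $\xi$ of rank $t\ge2$;
- $\chi[a;\{\xi\}\cup\bar\gamma,\emptyset]$ for each literal $\xi$ of rank $m$ and each clause $\gamma$, where $\bar\gamma$ is the set of negations of the literals of $\gamma$.

The game has polynomial size and polynomially bounded payoffs.

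The first two families force a safe coalition of level $t$ to consist of $a$ and an assignment $\alpha$ to $p_1,\dots,p_t$. The third family excludes exactly the complete assignments that falsify $\varphi$. Let $\Phi(\alpha)$ be the formula that remains after substituting $\alpha$.

I claim that for odd $t$ the coalition of $\alpha$ is stable exactly when $\Phi(\alpha)$ is true, and that for even $t$ it is stable exactly when $\Phi(\alpha)$ is false. For $t=m$ this holds because every safe coalition of top level is stable. For $t<m$, the coalition is stable exactly when neither extension of $\alpha$ to $p_{t+1}$ is stable. There are two cases.

- If $t$ is even, this says that both extensions make the remaining formula false. The next quantifier is existential, so this means that $\Phi(\alpha)$ is false.
- If $t$ is odd, it says that both extensions make the remaining formula true. The next quantifier is universal, so this means that $\Phi(\alpha)$ is true.

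This proves the claim. Taking $t=0$, the singleton $\{a\}$ is unstable exactly when $\Phi$ is true. By Lemma 3, all CESs have the same payoff vector. If $\Phi$ is true, a coalition forms and $a$ receives at least $L$. If $\Phi$ is false, no coalition forms and $a$ receives $0$.

This proves the theorem and the first part of the corollary. For the second part, suppose certificates existed. Guessing a terminal node with $u_a>0$, together with its certificate, would put the truth of $\Phi$ in NP. ∎

### A.5 Proof of Theorem 3

I use Theorem 2 of Lampis (2018). Under SETH, for every $d\ge2$ and $\varepsilon>0$ there is an $r$ with the following property: satisfiability of constraints of arity at most $r$, on $m$ variables with $d$ values each, cannot be decided in time $(d-\varepsilon)^m$ times a polynomial.

Take such an instance, with variable set $Y$ and values $\{0,\dots,d-1\}$. A *clause* is a disjunction of *atoms* $y=j$. Each forbidden tuple of a constraint gives one clause. After deleting duplicates there are $m^{O(1)}$ clauses, and I may assume there is at least one. Choose a set $K$ of size $O(\log m)$ and index the clauses as $\gamma_J$, where $J$ ranges over the non-empty subsets of $K$. Clauses may be repeated.

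**The games.** For each $\kappa\in\{0,\dots,m\}$ I construct a game $\Gamma_\kappa$, with $q=2$. Its agents are:

- *leaders* $c_1,\dots,c_{d-1}$ of rank $0$, where $a=c_{d-1}$;
- the variables in $Y$, of rank $0$;
- one agent $g$ of rank $1$;
- the elements of $K$, of rank $2$.

Thus $n=m+O(\log m)$.

The root is $x_1$. At $x_j$, for $j\le d-2$, leader $c_j$ chooses between moving to $x_{j+1}$ and an *exit* that pays $-1$ to everyone. The node $x_{d-1}$ is a ladder. The depth is $d$, and at each $x_j$ all inactive blocks are eligible.

A partition $Q$ defines an assignment $\alpha_Q$. The value $\alpha_Q(y)$ is the largest index of a leader in the block of $y$, or $0$ if there is none. The traps are:

1. The vector equal to $-1$ at $a$, $2$ at each other leader, and $0$ elsewhere.
2. The vector equal to $-2\kappa-1$ at $a$, $2$ on $Y$, and $0$ elsewhere.
3. For each atom $y=d-1$ of $\gamma_J$, the trap $\chi[a;J\cup\{g,y\},K\setminus J]$.
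4. For each atom $y=j$ of $\gamma_J$ with $j<d-1$, the trap $\chi[a;J\cup\{g\},(K\setminus J)\cup\{y\}]$ with gate $(y,\delta)$. Here $\delta=\chi[y;S_j,\{c_{j+1},\dots,c_{d-2}\}]$, where $S_0=\emptyset$ and $S_j=\{c_j\}$ for $j\geq1$.

Let $C$ be the block of $a$ in $Q$. A trap of type 3 or 4 is sprung exactly when $g\in C$, $C\cap K=J$, and $\alpha_Q$ satisfies the atom. Hence $Q$ is safe exactly when all of the following hold:

- $C$ contains no leader other than $a$;
- $C$ contains at most $\kappa$ variables;
- if $g\in C$ and $J=C\cap K$ is non-empty, then $\alpha_Q$ violates $\gamma_J$.

Call $P$ *clean* if $a$ and all members of $K$ are singletons in $P$. Suppose $\alpha$ is a satisfying assignment that gives the value $d-1$ to exactly $\kappa$ variables. For $1\le j\le d-1$, put $B_j=\{c_j\}\cup\alpha^{-1}(j)$. Let $P^j$ be the clean partition consisting of $B_1,\dots,B_{j-1}$ and singletons.

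**Four claims.** For every $j$:

(i) If the block of $a$ contains another leader, every solution at $(x_j,P)$ gives $a$ a negative payoff.

(ii) If $a$ is a singleton, every solution at $(x_j,P)$ has a rung as its outcome.

(iii) If $P$ is clean, that outcome is $\ell_0$ or $\ell_2$. It is $\ell_0$ if the instance is unsatisfiable.

(iv) If $\alpha$ as above exists, every solution at $(x_j,P^j)$ has outcome $\ell_2$.

By repeated use of Lemma 1(a), any outcome at $(x_j,P)$ is an exit or a non-cooperative outcome of the ladder under a coarsening of $P$. Together with Lemma 2, this gives (i). I prove the other claims by backward induction on $j$.

**Base case** ($j=d-1$). The coalition $\{a\}$ is safe, so Lemma 3 gives (ii).

Let $P$ be clean. For any $i\in K$, the coalition $\{a,i\}$ is safe and has top level, so it is stable. By Lemma 3, the outcome is $\ell_2$ if a stable coalition of level $1$ exists, and $\ell_0$ otherwise.

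Suppose the instance is unsatisfiable, and let $C$ be safe of level $1$. Then $\alpha_{P_C}$ violates some $\gamma_J$. The coalition $C\cup J$ is admissible and induces the same assignment. It is therefore safe and of level $2$, so $C$ is not stable. This gives (iii).

For (iv), the coalition $C=B_{d-1}\cup\{g\}$ is safe and has level $1$. A safe coalition containing $C$ can contain no further leader and no further variable, so it induces $\alpha$. Since $\alpha$ violates no clause, that coalition contains no member of $K$. Hence $C$ is stable.

**Induction step** ($j\le d-2$). For any partition in which $a$ is a singleton, the outcome at $x_{j+1}$ is a rung. Every block prefers a rung to the exit, so this is also the non-cooperative outcome at $x_j$.

Let $a$ be a singleton in $P$, and consider an entry $(z,D)$ at $(x_j,P)$. If $a\in D$, then by Lemma 1(a) and (i), agent $a$ vetoes it against any rung. If $a\notin D$, then $z$ is a rung, by Lemma 1(a) and the preceding paragraph. This gives (ii). It also shows that nothing is acceptable against $\ell_2$, which is the best rung for $c_j$.

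Now let $P$ be clean, and let $(z,D)$ be acceptable against $\ell_0$. Then $a\notin D$. Also $D\cap K=\emptyset$, because $\ell_0$ is the best rung for members of $K$. So $P_D$ is clean. By Lemma 1(a) and the induction hypothesis, $z$ is $\ell_0$ or $\ell_2$. Since $c_j$ gains, $z=\ell_2$, and the instance is satisfiable. This gives (iii).

For (iv), the non-cooperative outcome at $(x_j,P^{j+1})$ is $\ell_2$ by the induction hypothesis. The solution there is thus $(\ell_2,B_j)$. If $B_j=\{c_j\}$, then $P^j=P^{j+1}$ and we are done. Otherwise $(\ell_2,B_j)$ is an entry at $(x_j,P^j)$. It is acceptable against $\ell_0$, because all members of $B_j$ have rank $0$. Lemma 1(b) and (iii) give the outcome $\ell_2$.

**Conclusion.** If the instance is unsatisfiable, every CES of every $\Gamma_\kappa$ yields $\ell_0$. If it is satisfiable, then for some $\kappa$ every CES of $\Gamma_\kappa$ yields $\ell_2$. The $m+1$ games have polynomial size. An algorithm as in the theorem would therefore decide satisfiability in time $(d-\varepsilon)^{m+O(\log m)}m^{O(1)}=(d-\varepsilon)^m m^{O(1)}$, contradicting Lampis's theorem. ∎

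### A.6 Proof of Theorem 4

Let $\Phi=Q_1y_1\cdots Q_my_m\,\varphi$. Existential variables range over $\{1,\dots,k\}$, where $k\ge 2$, and universal variables range over $\{0,1\}$. The formula $\varphi$ is a non-empty conjunction of clauses, each a non-empty disjunction of atoms $y=j$.

**Agents.** Team $E$ consists of *leaders* $c_1,\dots,c_k$ and the existential variables. Team $U$ consists of a leader $c_0$ and the universal variables. There are also two outsiders, $h$ and $e$. Thus $n=m+k+3$. A partition is *orderly* if each of its non-singleton blocks lies within one team.

There are two main payoff vectors. The vector $\top$ pays $5$ to members of $E$ and $4$ to members of $U$. The vector $\bot$ does the reverse. Both pay $4$ to $h$ and $1$ to $e$. For $\omega\in\{\top,\bot\}$, let $\bar\omega$ denote the other vector.

**Tests.** Let $c$ be a leader, let $R$ be a set of teammates of $c$, and let $\omega\in\{\top,\bot\}$. The *test* $(c,R,\omega)$ is the following five-move subtree.

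1. A leader who prefers $\omega$ either stops at $\bar\omega$ or passes. This leader is $c$ if $c$ prefers $\omega$, and a leader of the other team otherwise.
2. Agent $e$ stops at $\omega$ or passes.
3. Leader $c$ stops at $z_1$ or passes.
4. Agent $h$ stops at $z_2$ or passes.
5. Leader $c$ chooses $z_3$ or $z_4$.

The last three moves form a centipede game with these payoffs:

| | $z_1$ | $z_2$ | $z_3$ | $z_4$ |
|---|---|---|---|---|
| Members of $R$ | 3 | 2 | 1 | 0 |
| All other members of $E\cup U$ | 1 | 0 | 3 | 2 |
| $h$ | 0 | 2 | 1 | 3 |
| $e$ | 0 | 0 | 2 | 2 |

**Lemma 4.** *Let $P$ be orderly, and let $B$ be the block of $c$. Every solution of the test has outcome $\omega$ if $B$ meets $R$, and $\bar\omega$ otherwise.*

*Proof.* All members of $B$ prefer $z_3$ to $z_4$ and $z_1$ to $z_2$. At moves 3 and 4, the only possible merger is $B\cup\{h\}$.

Suppose $B$ meets $R$. At move 5, $B$ chooses $z_3$. At move 4, $h$ chooses $z_2$, and a member of $R$ vetoes the merger. At move 3, $B$ chooses $z_1$, and that member vetoes again. The centipede yields $z_1$.

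Suppose $B$ does not meet $R$. The coalition $B\cup\{h\}$ would control the whole centipede. Its members unanimously prefer $z_3$ to $z_1$ and $z_4$ to $z_2$, so it would choose $z_3$ or $z_4$. They also unanimously prefer each of these to $z_1$. By Lemma 1(b), the solution at move 3 is not $z_1$. Nor is it $z_2$, which neither $B$ nor $B\cup\{h\}$ would choose there. The centipede yields $z_3$ or $z_4$.

Consider move 2. If the centipede yields $z_3$ or $z_4$, agent $e$ passes and gets its highest payoff, so no entry is acceptable. If it yields $z_1$, agent $e$ chooses $\omega$. Any larger coalition contains $c$ or $h$, for whom $\omega$ is the best outcome in this subtree. Again no entry is acceptable.

Consider move 1. The members of the active block all rank $\omega$ first, $\bar\omega$ second, and the centipede outcomes below both. If $B$ meets $R$, the block passes and obtains $\omega$, against which nothing is acceptable. Otherwise it chooses $\bar\omega$, and an acceptable entry would need to have outcome $\omega$. But any larger coalition contains $e$, $h$, or a member of the opposing team. None of them strictly prefers $\omega$ to $\bar\omega$. ∎

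**The tree.** Play passes through stages $1,\dots,m$. If $y_t$ is universal, stage $t$ is one node, where $c_0$ moves. If $y_t$ is existential, it consists of $k$ consecutive nodes, where $c_1,\dots,c_k$ move. At each of these nodes the mover either continues or enters a *side node*. There $y_t$ chooses between two copies of the main payoff vector that its team likes less. Variables move nowhere else.

After stage $m$, leader $c_0$ chooses a clause, and then $c_1$ chooses an atom of that clause. The continuation depends on the atom:

- For universal $y$, the atom $y=1$ leads to the test $(c_0,\{y\},\top)$, and $y=0$ leads to $(c_0,\{y\},\bot)$.
- For existential $y$, the atom $y=j$ leads to a node where $c_0$ chooses between the tests $(c_j,\{y\},\top)$ and $(c_j,\{c_1,\dots,c_k\}\setminus\{c_j\},\bot)$.

The tree has size polynomial in $k$ and the length of $\Phi$.

Define an auxiliary game $G$ between the two teams, played on orderly positions. At a node outside the tests, the mover's team chooses an admissible coalition $C$ within the team and then a child $x'$. Play moves to $(x',P_C)$. On reaching a test, the outcome is the one given by Lemma 4. Team $E$ wins at $\top$, and team $U$ wins at $\bot$.

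**Lemma 5.** *At an orderly position outside the tests, every solution has outcome $\top$ if $E$ wins $G$ from that position, and $\bot$ otherwise.*

*Proof.* Use backward induction on the node. Let the mover's team prefer $\omega$. Call an admissible coalition $C$ within that team *winning* if the team wins $G$ from some $(x',P_C)$. By the induction hypothesis, Lemma 4, and the Paretian property, the non-cooperative outcome at $(x,P_C)$ is $\omega$ if $C$ is winning. For the other admissible coalitions within the team it is $\bar\omega$.

Nothing is acceptable against $\omega$, since the mover already receives $5$. An entry $(z,D)$ acceptable against $\bar\omega$ must have $z=\omega$, and $D$ must lie within the team. By Lemma 1(a), $D$ is then winning. So if no coalition is winning, the outcome is $\bar\omega$.

If some $C$ is winning, the solution at $(x,P_C)$ is $(\omega,C)$. Either $C$ is the active block, or this pair is an entry acceptable against $\bar\omega$. By Lemma 1(b), the outcome is $\omega$. ∎

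**Lemma 6.** *Team $E$ wins $G$ from the root, starting with singletons, if and only if $\Phi$ is true.*

*Proof.* A team that enters a side node loses, so assume neither does. Mergers in $G$ occur only at leaders' nodes, so every non-singleton block contains a leader. A variable $y_t$ that is a singleton at the end of stage $t$ remains one, because it is never eligible again.

Assign a value to $y_t$ at the end of stage $t$. If $y_t$ is universal, its value is $1$ when it is in the block of $c_0$, and $0$ otherwise. This membership cannot change later. If $y_t$ is existential, its value is $j$ when $c_j$ is the only leader in its block. If there is no such $j$, its value is $1$.

Blocks only grow. So if $c_j$ is the only leader in the block of an existential $y_t$ at some later time, the same was true at the end of stage $t$, and $y_t$ has value $j$.

Suppose $\Phi$ is true. Team $E$ follows a winning strategy for $\Phi$. It gives $y_t$ the value $j$ by merging it with the block of $c_j$ in stage $t$, and it makes no other mergers. In the chosen clause, it picks a true atom. Every test that can follow yields $\top$.

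Suppose $\Phi$ is false. Team $U$ follows a winning strategy for $\Phi$, merging a universal $y_t$ with the block of $c_0$ in stage $t$ exactly when it wants the value $1$. It then picks a false clause, so the atom chosen by $E$ is false. If that atom is universal, its test yields $\bot$. If it is an existential atom $y=j$, then either $y$ is outside the block of $c_j$ or that block contains another leader. Team $U$ picks the corresponding test, which yields $\bot$. ∎

By Lemmas 5 and 6, for every Paretian rule and every way of breaking ties, the CES payoff vector is $\top$ if $\Phi$ is true and $\bot$ otherwise. Taking $k=2$ and asking whether $c_1$ receives at least $5$ proves part (i).

For part (ii), take a Boolean formula in conjunctive normal form with $\nu$ variables, where $\nu$ is large. Put
$$s=\left\lfloor\log_2\frac{\nu}{(\log_2\nu)^2}\right\rfloor,\qquad k=2^s,\qquad m=\lceil\nu/s\rceil.$$
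Divide the Boolean variables into $m$ groups of size $s$, padding the last group if necessary. Treat each group as one existential variable with $k$ values. Each literal becomes a disjunction of $k/2$ atoms.

The resulting game has polynomial size, and
$$n=m+k+3=(1+o(1))\,\frac{\nu}{\log_2\nu}.$$
Hence $n^{(1-\varepsilon)n}\le2^{(1-\varepsilon+o(1))\nu}$. An algorithm as in part (ii) would decide $r$-SAT in time $O(2^{(1-\varepsilon/2)\nu})$ for every $r$, contradicting SETH. ∎
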